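# Polynomial-Time Compressive Identification of Sparse ARX Systems at Polynomially Large Signal-to-Noise Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*— For an ARX model with $s$ nonzero coefficients out of $p$, the benchmark squared error from $N$ equations is $\sigma^2 s\log p/N$. The usual $\ell_1$ theory fails to deliver this when the noise variance $\sigma^2$ is small, because delayed copies of the system equation make the regressors nearly dependent. We give an estimator, consisting of two linear programs, that avoids this obstruction. It applies to every sparse single-output ARX system with a stability margin and Gaussian noise, provided the sparsity bound, margin and noise level are known. The input is first zero and then white Gaussian. For every integer $k\ge1$ and $N\ge(Cs^2)^kL$, the squared $\mathcal H_2$ error is with high probability at most $(Cs)^k[\sigma^2L/N+(s^2L/N)^k]$, where $L$ is logarithmic in $kp$ and $C$ depends only on the margin. Hence the benchmark is reached in polynomial time, up to a factor polynomial in $s$, whenever the signal-to-noise ratio is at most a fixed power of $N/L$. No incoherence, coprimeness or minimum coefficient size is assumed. A second version needs only a white input, but a single input channel and more equations than parameters. We also exhibit systems on which plain $\ell_1$ minimization has an error floor that does not vanish with the noise.**

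***Index Terms*— Compressive Sensing; System Identification; ARX Models; Experiment Design.**

## I. Introduction

Long delays, echoes and large sets of candidate inputs lead to difference equations with many possible terms, of which only a few are present. *Least Squares* (LS) pays in variance for every possible term. Subset selection pays only for the terms present, but requires a combinatorial search. The aim of *Compressive System Identification* (CSI), proposed by Tóth, Sanandaji, Poolla and Vincent [1], is to obtain the accuracy of subset selection by convex optimization, even with fewer equations than parameters.

For *Auto Regressive with eXogenous input* (ARX) models, [1] notes that correlation between inputs and outputs makes the recovery conditions hard to verify. It also reports identifiability problems at a very high *Signal-to-Noise Ratio* (SNR). The two difficulties are related. Every delayed copy of the system equation is a sparse combination of regressors that equals a noise sample. Better data therefore give a worse conditioned regression. Later finite-sample analyses [2]–[4] assume incoherence, depend on this conditioning, or contain an error term that does not decrease with the noise.

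This paper shows that the obstruction can be bypassed for all sparse systems with a stability margin. The noise alone reveals the denominator, though only coarsely. If the input is filtered $k$ times by the inverse of this coarse estimate, the system becomes a sparse finite impulse response, up to an error that is the $k$-th power of the error in the denominator. The conditioning of the new regression does not depend on the noise level. This leads to:

1) A polynomial-time estimator within a factor $s^{O(1)}$ of the subset-selection rate at any polynomially bounded SNR. It uses an off/on input and $s^{O(1)}\log p$ or more equations.
2) The same conclusion for a single white input, when the number of equations is somewhat larger than the order.
3) A proof that the estimator of [1] does not achieve this accuracy in the underdetermined case.

The exponent of $s$ grows with the degree of the polynomial bounding the SNR. Moreover, the returned model has more than $s$ terms.

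Sec. II recalls the compressive sensing result that is needed. Sec. III presents the estimator and its guarantees, and Sec. IV relates them to earlier work. Sec. V gives the example on which $\ell_1$ minimization fails. The theorems are proved in the Appendix.

## II. Compressive sensing

Given $Y\in\mathbb R^N$, a regressor matrix $\Psi$ with $N$ rows and $\lambda>0$, the *Dantzig selector* [5] is the linear program

$$\underset{b}{\text{minimize}}\ \|b\|_1\quad\text{s.t.}\quad \|\Psi^\top(Y-\Psi b)\|_{\max}\le N\lambda, \tag{1}$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. The following form of its guarantee is standard, see [5], [6].

**Theorem 1 (Recovery):** Let $\beta$ be feasible for (1) and have at most $r$ nonzero entries. Suppose that some matrix $\Sigma\succeq\kappa I$, $\kappa>0$, satisfies

$$\|\Psi^\top\Psi/N-\Sigma\|_{\max}\le\kappa/(8r).$$

Then every solution $\hat\beta$ of (1) obeys

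$$\|\hat\beta-\beta\|_2\le 8\lambda\sqrt r/\kappa,\qquad \|\hat\beta-\beta\|_1\le2\sqrt r\,\|\hat\beta-\beta\|_2 .$$

Our task is to reach a regression in which neither $r$ nor $1/\kappa$ is large.

## III. Compressive identification at high SNR

### A. The ARX setting

Let $z$ denote the backward shift. For a power series in $z$, or a row vector of them, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of the coefficients, so $\|\cdot\|_2$ is the $\mathcal H_2$ norm. The supremum of the Euclidean norm over $|z|\le1$ is written $\|\cdot\|_\infty$. All signals vanish for $t<0$.

The data are generated by

$$A(z)y(t)=B(z)u(t)+e(t),\qquad G=B/A. \tag{2}$$

Here $y$ is scalar, $u$ has $m$ channels, $A=1+\sum_{i=1}^na_iz^i$, and $B=[\,B_1\ \dots\ B_m\,]$ has degree at most $n$. The noise $e$ is iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $u$. There are $p=n+m(n+1)$ parameters.

The class $\mathcal M(n,m,s,K)$ consists of the systems (2) for which $A$ and $B$ together have at most $s$ nonzero coefficients and

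$$K^{-1}\le|A(z)|\le K\ \ \text{for } |z|\le1,\qquad \|G\|_\infty\le1. \tag{3}$$

The first condition is the stability margin. The second fixes the unit of $y$, so that $\sigma^{-2}$ plays the role of the SNR for inputs of unit variance. The lags are arbitrary, the coefficients may be arbitrarily small, and $A$ and $B$ may have common or nearly common factors. The numbers $n,s,K,\sigma$ are assumed known.

To see the difficulty, suppose the true degree is at most $n/2$. Let $Q$ have degree at most $n/2$ with $Q(0)=0$. Then $QAy-QBu$ is a combination of regressors, and it equals $Qe$. The regressor covariance therefore has at least $\lfloor n/2\rfloor$ eigenvalues not exceeding $K^2\sigma^2$. For $Q=z^i$, the offending directions are themselves $s$-sparse. This holds for every input.

Nor can one first estimate $A$ with an error proportional to $\sigma$. If $A=2B=1+az$, then $G=1/2$ for all $a$. The coefficient $a$ is visible only through the noise, with an accuracy that does not depend on $\sigma$.

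### B. A sparse expansion around an inexact denominator

The next lemma shows that a coarse estimate of $A$ is enough, as long as it is sparse.

**Lemma 1 (Sparse expansion):** Let the system belong to $\mathcal M(n,m,s,K)$. Let $\hat A$ have degree at most $n$, constant term 1, at most $s$ other terms, and $\|\hat A-A\|_1\le\eta\le1/(2K)$. Then $1/(2K)\le|\hat A|\le2K$ on $|z|\le1$. For every $k\ge1$,

$$G=\frac{P}{\hat A^k}+R,\qquad \|R\|_\infty\le(2K\eta)^k, \tag{4}$$

where $P$ has degree at most $kn$ and at most $(2s)^k$ nonzero coefficients.

*Proof:* The bounds on $\hat A$ follow from (3). Put $\Delta=\hat A-A$ and

$$P=B\sum_{j=0}^{k-1}\hat A^{k-1-j}\Delta^j,\qquad R=(\Delta/\hat A)^kG .$$

Multiplying the sum by $A=\hat A-\Delta$ gives $\hat A^k-\Delta^k$, which proves the identity in (4). The bound on $R$ follows from $|\Delta/\hat A|\le2K\eta$.

The polynomials $\hat A$ and $\Delta$ are supported on a common set of at most $2s$ lags. Every lag in the sum is a sum of $k-1$ of these. Hence $P$ has at most $s(2s)^{k-1}$ terms. ∎

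Coefficients of $A$ that were too small to detect are not discarded in (4). Their effect, through order $k-1$, is carried by $P$. Each additional order multiplies the sparsity bound by $2s$ and the remainder bound by $2K\eta$. The first factor is independent of the amount of data, while the second will be of order $N^{-1/2}$.

### C. The estimator and its accuracy

Fix integers $k,N\ge1$ and a failure probability $\delta\in(0,1)$. Define

$$p_k=m(kn+1),\qquad L=\log(400p_k^2/\delta),\qquad \nu=4\sqrt{L/N}.$$

The *off/on experiment* is one record of length $(k+1)n+2N$. The input is zero before $t_0=n+N$ and iid $\mathcal N(0,I_m)$ from $t_0$ on. Two windows of $N$ equations are used:

$$\mathcal I_1=\{n,\dots,t_0-1\},\qquad \mathcal I_2=\{t_0+kn,\dots,t_0+kn+N-1\}.$$

The estimator is as follows.

1) On $\mathcal I_1$, solve (1) with response $y(t)/\sigma$, regressors $-y(t-i)/\sigma$ for $1\le i\le n$, and $\lambda=K\nu$. Keep the $s$ entries of largest magnitude as the nonconstant coefficients of $\hat A$. Set $\eta=23K^3s\nu$.
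2) Compute $w=\hat A^{-k}u$ from zero initial conditions.
3) On $\mathcal I_2$, solve (1) with response $y(t)$, regressors $w_j(t-i)$ for $1\le j\le m$ and $0\le i\le kn$, and
$$\lambda=(2K)^k\big[\,2(2K\eta)^k+K\sigma\nu\,\big]. \tag{5}$$
Call the solution $\hat P$ and return $\hat G=\hat P/\hat A^k$.

Both linear programs have $O(p_k)$ variables and constraints. The computation is polynomial in $m,n,k,N$, whatever the value of $s$. From now on $C=c_0K^{16}$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 2 (ARX recovery):** Let the system belong to $\mathcal M(n,m,s,K)$ and let $N\ge(Cs^2)^kL$. In the off/on experiment, with probability at least $1-\delta$, $\hat A$ is stable, $\|\hat A-A\|_2^2\le CsL/N$, and

$$\|\hat G-G\|_2^2\le(Cs)^k\left[\frac{\sigma^2L}{N}+\Big(\frac{s^2L}{N}\Big)^k\right]. \tag{6}$$

The same bound holds for $\|\hat G-G\|_\infty^2$ with $(Cs^2)^k$ in place of $(Cs)^k$.

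The term of (6) that does not involve $\sigma$ can thus be made to decay like any power of $1/N$. Two consequences follow.

**Corollary 1:** Consider the setting of Theorem 2. Each of the following holds with probability at least $1-\delta$.

(a) If $N\ge(Cs^2)^kL$ and $\sigma^{-2}\le(N/L)^{k-2}$, then

$$\|\hat G-G\|_2^2\le2(Cs)^k\,\sigma^2L/N. \tag{7}$$

(b) Let $\sigma\le1$ and $\Lambda=Cs^2$. For a suitable $k$, the accuracy $\|\hat G-G\|_2^2\le\sigma^2$ is reached with

$$N\le1+L\,\Lambda^6\exp\sqrt{2\log\Lambda\cdot\log\sigma^{-2}}. \tag{8}$$

*Proof:* In (a), $s^{2k}L/N\le1$, so $(s^2L/N)^k\le(L/N)^{k-1}\le\sigma^2L/N$. For (b), apply (a) with $k=2+\big\lceil\sqrt{\log\sigma^{-2}/(2\log\Lambda)}\,\big\rceil$ and $N=\lceil\Lambda^{2k}L\rceil$. ∎

By (8), the number of equations is subpolynomial in the SNR whenever $s$, $K$ and $L$ are.

The estimate also serves for prediction and structure selection. Under a stationary white input, the predictor $(1-\hat A)y+\hat A\hat Gu$ has error variance

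$$\sigma^2+\|\hat A(\hat G-G)\|_2^2+\sigma^2\|(\hat A-A)/A\|_2^2 .$$

Its excess over $\sigma^2$ is at most $5K^2$ times the right side of (6). Furthermore, $\|\hat A\hat G-B\|_2\le2K\|\hat G-G\|_2+\|\hat A-A\|_2$. Thresholding $\hat A$ and $\hat A\hat G$ at their error bounds therefore returns the true lags whenever all nonzero coefficients exceed twice those bounds.

With many inputs, the whole record can be far shorter than $p$. With one input, the record is longer than $n$, as it must be for the longest lag to act. The gain then lies in the accuracy and in the number of equations used.

### D. White input without a quiet period

When LS is available, the input need not be switched off. Let $m=1$ and take two independent records from rest, of lengths $N$ and $kn+N$, both with iid $\mathcal N(0,1)$ input.

In Step 1, fit the full ARX model to the first record by LS, keep the $s$ largest autoregressive coefficients, and set $\eta=23K^3\sqrt{sn}\,\nu$. Apply Steps 2 and 3 to the second record with $t_0=0$.

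**Theorem 3 (White input):** Let the system belong to $\mathcal M(n,1,s,K)$ and let $N\ge\max\{(Cs^2)^k,\,Csn\}L$. With probability at least $1-\delta$,

$$\|\hat G-G\|_2^2\le(Cs)^k\left[\frac{\sigma^2L}{N}+\Big(\frac{snL}{N}\Big)^k\right]. \tag{9}$$

Suppose that $N/L\ge(sn)^{1+\gamma}$ for a fixed $\gamma>0$, and that the SNR is at most a fixed power of $N/L$. Then the first term of (9) dominates for a fixed $k$. The factor $n$ in the LS rate is replaced by $s^{O(1)}L$.

## IV. Comparison to other sparse estimators

### A. Subset selection

In sparse linear regression, the minimax prediction error is of order $\sigma^2s\log(p/s)/N$, and exhaustive subset selection attains it [7]. This is the benchmark used here. For general ill-conditioned designs, efficient estimators with sparse output cannot attain it, under a standard complexity assumption [8].

The survey [9] asks whether polynomial algorithms can match minimax rates for sparse dynamical systems, with emphasis on the degree of stability. Our results keep the stability margin and address the other source of ill-conditioning, weak noise.

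### B. The LASSO and its extensions

For a fixed number of parameters, oracle properties of $\ell_1$ methods for polynomial models are established in [10]. In high dimension, [2] analyzes the LASSO through the extreme eigenvalues of the spectral density. For $(y,u)$ with white $u$, their ratio is at least of order $\sigma^{-2}$. The analysis in [3] assumes mutual incoherence. The method of [4] estimates Markov parameters from logarithmically many samples, and its bound has a term independent of the SNR. Prefilters and inputs that reduce coherence are studied in [11], [12], but the dependencies of Sec. III-A remain for every input.

Feature adaptation [13] handles known covariances with few small eigenvalues, at a cost exponential in $s$. Here the number of small eigenvalues can be of order $n$. The algorithm of [14] handles arbitrary designs when the support is random and independent of the design. In (2), the support is arbitrary and determines the design.

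To our knowledge, no earlier polynomial-time method gives (7) or (8) on the whole class $\mathcal M(n,m,s,K)$.

### C. Prefiltering and basis expansions

Filtering by an estimated denominator goes back to Steiglitz and McBride [15]. Expansions with a repeated set of approximate poles, and their geometric convergence, are the subject of generalized orthonormal basis functions [16]. Changing the dictionary before $\ell_1$ minimization is the principle of [13].

These ideas all enter Lemma 1. What is added is that the expansion stays sparse in the non-orthogonal basis $z^i/\hat A^k$ when $\hat A$ is sparse, and that the noise supplies such an $\hat A$ even when poles and zeros cancel.

## V. Example

The estimator of [1], with a weight $\mu>0$ on the output lags, is

$$\underset{A',B'}{\text{minimize}}\ \ \mu\|A'-1\|_1+\|B'\|_1\quad\text{s.t.}\quad\|A'y-B'u\|_2\le\varepsilon. \tag{10}$$

The residual is taken over $N$ equations, $A'(0)=1$, and the degrees are at most $n$. If (10) is feasible, it has a minimizer with at most $N$ nonzero parameters: fix an optimal residual and take a basic solution of the resulting linear program.

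Let $d,j\ge2$. By the Bose–Chowla theorem [17], there are lags $1\le\tau_1<\dots<\tau_d\le(2d)^j$ whose $j$-fold sums are distinct up to the order of the summands. Define

$$x=\frac1d\sum_{i=1}^dz^{\tau_i},\qquad A=1-\frac x2,\qquad B=\frac{1-x}{2}. \tag{11}$$

For $n\ge(2d)^j$, this system belongs to $\mathcal M(n,1,2d+2,2)$.

**Theorem 4 (Error floor):** There is $c>0$, depending only on $\mu$, with the following property. For the system (11), let

$$N\le\tfrac12(d/j)^j,\qquad \sigma\sqrt N\le c\,2^{-j},\qquad n\ge\max\{4N^2,\ (2d)^j\log_2(1/\sigma)\}.$$

Suppose that either

(a) the input is iid $\mathcal N(0,1)$, the equations are at $N$ consecutive times $t\ge n$, and $\varepsilon\ge0$ is arbitrary; or

(b) the input is of the off/on form, the $N$ times are arbitrary, and $\varepsilon\ge4\sigma\sqrt N$.

Then, with probability at least $1-3e^{-N/16}$, every minimizer of (10) with at most $N$ nonzero parameters satisfies

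$$\|B'/A'-G\|_2^2\ge c\,4^{-j}/(Nd), \tag{12}$$

where the norm is that of $L^2$ on the unit circle.

For instance, let $N\to\infty$ with $j=10$, $d=\lceil10(4N)^{1/10}\rceil$, $\sigma=1/N$, $n=4N^2$ and fixed $\delta$. The squared errors are then as follows.

| Method | Squared error |
|---|---|
| Estimator (10), white input, any $\varepsilon$ | $\Omega(N^{-1.1})$ |
| Estimator (10) on $\mathcal I_1\cup\mathcal I_2$, $\varepsilon\ge4\sigma\sqrt{2N}$ | $\Omega(N^{-1.1})$ |
| Theorem 2 with $k=4$ | $O(N^{-2.6}\log N)$ |
| Benchmark $\sigma^2s\log p/N$ | $\Theta(N^{-2.9}\log N)$ |

The simpler case $x=z$, $n\ge2$, shows that [1, Th. 2] needs an additional hypothesis. That theorem asserts that, for white input and large $N$,

$$\chi:=\max_{i\notin\mathcal T}\|\Psi_{\mathcal T}^+\psi_i\|_1<1,$$

where the columns $\psi_i$ are normalized and $\mathcal T$ is the true support. The delayed system equation is

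$$y(t-1)-\tfrac12u(t-1)=\tfrac12y(t-2)-\tfrac12u(t-2)+e(t-1).$$

The regressors on the left belong to $\mathcal T$, and those on the right do not. The covariance of the three regressors in $\mathcal T$ stays nonsingular as $\sigma\to0$. Let $\varrho\ge1/2$ be the stationary standard deviation of $y$. Applying $\Psi_{\mathcal T}^+$ and letting $N\to\infty$ gives

$$\varrho+\tfrac12\le(\tfrac\varrho2+\tfrac12)\chi+O(\sigma).$$

Hence $\chi>1$ for small $\sigma$.

## VI. Conclusions

Sparse ARX systems with a stability margin can be identified in polynomial time, within a factor polynomial in the sparsity of the subset-selection rate, at every polynomially bounded SNR. This requires a quiet period in the experiment or, for a single white input, somewhat more equations than parameters. Plain $\ell_1$ minimization can stall far above this accuracy.

The results do not establish the optimal linear dependence on $s$, or an exponent independent of the SNR. They also do not cover noise-free data, poles on the unit circle, or underdetermined data from a white input alone. We leave these questions open.

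## VII. Appendix

### A. Two elementary facts

A causal filter $F$ has operator norm at most $\|F\|_\infty$ on every finite horizon. Write $[f]_t$ for the truncation of a power series to degree $t$. For scalar $F$ with $F(0)\ne0$, we have $[f]_t=[F\,[f/F]_t]_t$, and hence

$$\|[f/F]_t\|_2\ge\|[f]_t\|_2/\|F\|_\infty. \tag{13}$$

Let $g$ be a standard Gaussian vector and $S$ a symmetric matrix. The standard tail bound for quadratic forms [18, Ch. 2] states that, with probability at least $1-2e^{-\ell}$,

$$|g^\top Sg-\operatorname{tr}S|\le2\|S\|_F\sqrt\ell+2\|S\|\ell. \tag{14}$$

Let $X=Vg$ and $X'=V'g$ lie in $\mathbb R^N$, with $\|V\|\le a$ and $\|V'\|\le b$. The matrix $V^\top V'$ has rank at most $N$ and norm at most $ab$. Thus $|\mathbb EX^\top X'|\le Nab$. Applying (14) to its symmetric part shows that, for $\ell\le N$,

$$|X^\top X'-\mathbb EX^\top X'|\le4ab\sqrt{N\ell} \tag{15}$$

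with probability at least $1-2e^{-\ell}$. For $\ell=L$, the right side equals $Nab\nu$.

### B. Proof of Theorem 1

Let $h=\hat\beta-\beta$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, the $\ell_1$ norm of $h$ off the support of $\beta$ is at most its $\ell_1$ norm on the support. Thus $\|h\|_1\le2\sqrt r\|h\|_2$. Both vectors are feasible, so

$$\frac\kappa2\|h\|_2^2\le\kappa\|h\|_2^2-\frac{\kappa}{8r}\|h\|_1^2\le\frac{\|\Psi h\|_2^2}{N}\le2\lambda\|h\|_1\le4\lambda\sqrt r\|h\|_2 .\qquad∎$$

### C. Analysis of Steps 2 and 3

Put $M=(2K)^k$, $r=(2s)^k$ and $\rho=(2K\eta)^k$. For large $c_0$, the assumption $N\ge(Cs^2)^kL$ gives

$$\nu\le1/(8M^4r). \tag{16}$$

In both experiments, $\hat A$ and the noise are jointly independent of the input used in Step 2. Let $v$ be the vector of samples of $e/A$ on $\mathcal I_2$. By (15), $\|v\|_2^2\le2K^2\sigma^2N$ except with probability $2e^{-L}$.

Condition on $\hat A$ and the noise, and assume that this bound and the hypotheses of Lemma 1 hold. Since the input vanishes before $t_0$, (4) gives the exact identity

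$$y=Pw+Ru+e/A .$$

Let $\Psi$ be the regressor matrix of Step 3. Each column is a linear image of the Gaussian input, with operator norm at most $M$.

*Conditioning.* Let $h=[\,h_1\ \dots\ h_m\,]$ have degree at most $kn$, and let $t\in\mathcal I_2$. Since $t-t_0\ge kn$, (13) gives

$$\operatorname{Var}\big((hw)(t)\big)=\sum_j\|[h_j/\hat A^k]_{t-t_0}\|_2^2\ge M^{-2}\|h\|_2^2 .$$

So $\Sigma=\mathbb E\Psi^\top\Psi/N\succeq M^{-2}I$. By (15) and (16), every entry of $\Psi^\top\Psi/N-\Sigma$ has magnitude at most $M^2\nu\le M^{-2}/(8r)$, except with total probability $2p_k^2e^{-L}$.

*Feasibility.* Let $\psi$ be a column of $\Psi$. By (15),

$$|\psi^\top(Ru)|/N\le M\rho(1+\nu)\le2M\rho.$$

The variable $\psi^\top v/N$ is centered Gaussian with standard deviation at most $MK\sigma\sqrt{2/N}$, so its magnitude is at most $MK\sigma\nu$. Each of these two bounds fails with probability at most $2e^{-L}$. When they hold for all columns, $P$ is feasible for the choice (5).

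Theorem 1 now gives $\|\hat P-P\|_2\le8M^3\sqrt r\,(2\rho+K\sigma\nu)$. Since $\hat G-G=(\hat P-P)/\hat A^k-R$,

$$\|\hat G-G\|_2\le17M^4\sqrt r\,\big[(2K\eta)^k+K\sigma\nu\big]. \tag{17}$$

Using $\|\hat P-P\|_\infty\le\|\hat P-P\|_1$, the same bound multiplied by $2\sqrt r$ holds for $\|\hat G-G\|_\infty$. The exceptional events in this subsection have total probability at most $2(p_k+1)^2e^{-L}\le6p_k^2e^{-L}$.

### D. Proof of Theorem 2

Before $t_0$ we have $y=e/A$. Each regressor of Step 1 is a linear image of $e/\sigma$ with norm at most $K$. Because $t\ge n$ on $\mathcal I_1$, (13) shows that the expected normalized Gram matrix is at least $K^{-2}I$. By (15) and (16), its entries are estimated within $K^2\nu\le K^{-2}/(8s)$.

At the true coefficients, the residual is $e(t)/\sigma$, which is uncorrelated with the regressors at time $t$. By (15), these coefficients are feasible for $\lambda=K\nu$. All these bounds hold except with probability $2(n^2+n)e^{-L}$.

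Theorem 1 bounds the $\ell_2$ error before truncation by $8K^3\sqrt s\,\nu$. Truncation gives a best $s$-term approximation, so it at most doubles the error. Since $\hat A-A$ has at most $2s$ terms,

$$\|\hat A-A\|_2\le16K^3\sqrt s\,\nu,\qquad \|\hat A-A\|_1\le23K^3s\nu=\eta .$$

By (16), $\nu\le1/(256K^4s)$, so $\eta\le1/(2K)$ and (17) applies. Squaring it and substituting

$$M^8r=(512K^8s)^k,\qquad(2K\eta)^2=184^2K^8s^2L/N$$

gives (6) for large $c_0$. The $\mathcal H_\infty$ bound has the additional factor $4r$. The total failure probability is at most $8p_k^2e^{-L}\le\delta$. ∎

### E. Proof of Theorem 3

Regard the samples of $u$ and $e/\sigma$ in the first record as polynomials $\xi_1,\xi_2$ of degree $N-1$, with iid standard Gaussian coefficients. Put $b=2n$. We first show that, with high probability,

$$\|[h_1\xi_1+h_2\xi_2]_{N-1}\|_2^2\ge\tfrac N2\|h\|_2^2 \tag{18}$$

for all $h=(h_1,h_2)$ of degree at most $b$.

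Without truncation, the left side is the mean over the unit circle of $\sum_{i,j}h_i\bar h_jS_{ij}$, where

$$S_{ij}(z)=\sum_{|t-t'|\le b}\xi_i(t)\xi_j(t')z^{t-t'} .$$

The expectation of $S_{ij}$ is $N$ for $i=j$ and zero otherwise. At fixed $z$, its real and imaginary parts are quadratic forms with operator norm at most $2b+1$ and Frobenius norm at most $\sqrt{(2b+1)N}$.

Apply (14) at $7b$ equally spaced points. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $b$ is at most twice its maximum on these points. Hence

$$\sup_{|z|=1}|S_{ij}-\mathbb ES_{ij}|=O(\sqrt{nNL}+nL).$$

The coefficients removed by truncation involve only the last $b$ samples of each $\xi_i$. By a Gaussian tail bound on the same grid, the polynomials formed from these samples have supremum $O(\sqrt{nL})$. Truncation therefore removes at most $O(nL)\|h\|_2^2$. Since $N\ge c_0nL$, (18) follows, except with probability $336ne^{-L}$.

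Now let $(A+\alpha,B+\beta)$ be an LS solution, so that $\alpha(0)=0$. Its residual is $e+f$, where

$$f=\big[(h_1\xi_1+h_2\xi_2)/A\big]_{N-1},\qquad h_1=\alpha B-\beta A,\qquad h_2=\sigma\alpha .$$

Optimality gives $\|f\|_2^2\le2|e^\top f|$. By (13) and (18), $\|f\|_2^2\ge N\|h\|_2^2/(2K^2)$.

The vector $f$ is a combination, with coefficients $h$, of the columns $z^i\xi_1/A$ for $0\le i\le2n$ and $z^i\xi_2/A$ for $1\le i\le n$. The inner product of each column with $e$ has mean zero. By (15), all these inner products are at most $NK\sigma\nu$ in magnitude, except with probability $8ne^{-L}$. Hence

$$|e^\top f|\le2\sqrt n\,NK\sigma\nu\|h\|_2.$$

Combining the three inequalities gives $\|h\|_2\le8K^3\sqrt n\,\sigma\nu$, and therefore $\|\alpha\|_2\le8K^3\sqrt n\,\nu$. As before, truncation yields $\|\hat A-A\|_1\le23K^3\sqrt{sn}\,\nu=\eta$. This is at most $1/(2K)$ because $N\ge CsnL$. Squaring (17) gives (9). The total failure probability is at most $350p_k^2e^{-L}\le\delta$. ∎

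### F. Proof of Theorem 4

For the system (11),

$$G=\tfrac12-\tfrac12\sum_{l\ge1}2^{-l}x^l,\qquad\|G\|_1=1,\qquad G(1)=0,\qquad\|1/A\|_1=2 .$$

*A feasible point of low cost.* Let $G_n=[G]_n$. The assumption on $n$ gives $\|G-G_n\|_1\le\sigma$. The residual of the model $(1,G_n)$ is $(G-G_n)u+e/A$. It is a linear image of a standard Gaussian vector, with squared operator norm at most $5\sigma^2$. By (15) with $\ell=N/16$, its norm is at most $4\sigma\sqrt N$, except with probability $2e^{-N/16}$. In case (b), this model is feasible.

In case (a), the columns $u(t-iN)$, $0\le i<4N$, form an $N\times4N$ matrix of independent standard Gaussians. Its least singular value is at least $\sqrt N/2$, except with probability $e^{-N/8}$ [19]. The residual can then be cancelled by a correction to $G_n$ on these lags, of $\ell_2$ norm at most $8\sigma$ and $\ell_1$ norm at most $\zeta=16\sigma\sqrt N$.

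In both cases, the optimal value of (10) is at most $1+\zeta$.

*Accurate minimizers are close to $(1,G)$.* Let $(A',B')$ be a minimizer and put $E=B'-A'G$. The functional $f\mapsto2f(0)-f(1)$ is bounded by $\|f\|_1$ and equals 1 at $A'G$. Thus $\|B'\|_1\ge1-\|E\|_1$, and optimality gives $\mu\|A'-1\|_1\le\zeta+\|E\|_1$. Consequently,

$$\|B'-G\|_1\le\|A'-1\|_1+\|E\|_1\le\zeta/\mu+(1+1/\mu)\|E\|_1 . \tag{19}$$

*The response $G$ has no good $N$-term approximation.* Every coefficient of $x^j$ is at most $j!/d^j\le1/(2N)$. Any $N$ lags therefore carry at most half of the mass of $x^j$. The nonconstant terms of $G$ all have the same sign, so $\|B'-G\|_1\ge2^{-j-2}$ whenever $B'$ has at most $N$ terms.

Choose $c$ so small that $\zeta\le\min\{1,\mu2^{-j-3}\}$. Then (19) gives

$$\|E\|_1\ge2^{-j-3}/(1+1/\mu).$$

The polynomial $AE=AB'-A'B$ has at most $(N+1)(d+1)$ terms. Hence

$$\|E\|_1\le2\|AE\|_1\le3\sqrt{(N+1)(d+1)}\,\|E\|_2 .$$

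Finally, $|A'|\le1+2/\mu$ on the unit circle, so $\|B'/A'-G\|_2\ge\|E\|_2/(1+2/\mu)$. This proves (12), after decreasing $c$ if necessary. ∎

## References

[1] R. Tóth, B. M. Sanandaji, K. Poolla, and T. L. Vincent, "Compressive system identification in the linear time-invariant framework," in *Proc. 50th IEEE Conf. on Decision and Control*, 2011.

[2] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, vol. 43, no. 4, pp. 1535–1567, 2015.

[3] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396, 2019.

[4] S. Fattahi, "Learning partially observed linear dynamical systems from logarithmic number of samples," arXiv:2010.04015, 2020.

[5] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n," *Ann. Statist.*, vol. 35, no. 6, 2007.

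[6] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, no. 4, 2009.

[7] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[8] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. Conf. on Learning Theory*, 2014.

[9] A. Tsiamis, I. Ziemann, N. Matni, and G. J. Pappas, "Statistical learning theory for control: a finite sample perspective," arXiv:2209.05423, 2022.

[10] C. R. Rojas, R. Tóth, and H. Hjalmarsson, "Sparse estimation of polynomial and rational dynamical models," *IEEE Trans. Autom. Control*, vol. 59, no. 11, 2014.

[11] B. M. Sanandaji, T. L. Vincent, M. B. Wakin, R. Tóth, and K. Poolla, "Compressive system identification of LTI and LTV ARX models," in *Proc. 50th IEEE Conf. on Decision and Control*, 2011.

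[12] J. Parsa, C. R. Rojas, and H. Hjalmarsson, "Balancing application relevant and sparsity revealing excitation in input design," arXiv:2402.06048, 2024.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[14] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[15] K. Steiglitz and L. E. McBride, "A technique for the identification of linear systems," *IEEE Trans. Autom. Control*, vol. 10, no. 4, 1965.

[16] P. S. C. Heuberger, P. M. J. Van den Hof, and O. H. Bosgra, "A generalized orthonormal basis for linear dynamical systems," *IEEE Trans. Autom. Control*, vol. 40, no. 3, 1995.

[17] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, 1962.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

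[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Elsevier, 2001.
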